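# STOCHASTIC PROGRAMS WITH INEQUALITY RECOURSE AND INDEPENDENT DISCRETE DATA: THE POLYNOMIALLY SOLVABLE FORMS UNDER ETH

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Walkup and Wets [16] singled out several special forms of the stochastic program with recourse, among them simple recourse and Tintner's active approach, whose objective can be evaluated without integrating over all the random variables at once. They did not try to find the most general tractable form. We find it here for the problem of exact solution, when the recourse matrix is fixed, the second-stage constraints are inequalities, and the costs and the data of the rows are independent and finitely valued. To each recourse matrix $W$ we attach an integer $\kappa(W)$. When $\kappa(W)$ is bounded the program can be solved in polynomial time, whatever the size or rank of $W$. Under the exponential time hypothesis (ETH), no family of matrices with unbounded $\kappa$ has this property.

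The programs to be considered are

$$\operatorname*{Inf}_x\quad cx+E\{\operatorname*{Min}_y\ qy\}\tag{1.1a}$$
$$\text{subject to}\quad Ax=b\tag{1.1b}$$
$$Tx+Wy\ge p\tag{1.1c}$$
$$x\ge0,\quad y\ge0,\tag{1.1d}$$

where $c$, $A$, $b$ and $W$ are fixed and rational and $W$ has size $m\times n$. Write $T_i$ for the $i$-th row of $T$. The following is in force throughout.

**Assumption (1.2).** The $m$ vectors $(p_i,T_i)$ and the $n$ costs $q_j$ are mutually independent. Each is given by a finite list of rational values, its *atoms*, with positive rational probabilities.

A choice of one atom from every list is a *scenario*. The number of scenarios is in general exponential in the binary length $L$ of the input. With $t=p-Tx$, the second-stage value is

$$Q(t,q)=\min\{qy\mid Wy\ge t,\ y\ge0\}.\tag{1.3}$$

As in [16], $x$ is infeasible if (1.3) is infeasible with positive probability. To *solve* (1.1) is to decide whether it is feasible and bounded and, if so, to produce an exact optimal $x$ and the exact optimal value.

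Let $\mathcal I$ and $\mathcal J$ index the rows and columns of $W$, and let $U$ be their disjoint union. Consider the complementary subspaces of $R^U$

$$Z=\{z\mid z_{\mathcal I}=Wz_{\mathcal J}\},\qquad Z^\perp=\{\zeta\mid \zeta_{\mathcal J}=-W^T\zeta_{\mathcal I}\}.$$

A *circuit* is a nonzero vector of $Z$ with minimal support, and a *cocircuit* is such a vector of $Z^\perp$. A vector is *mixed* if it has both a positive and a negative component.

**Definition (1.4).** The *weight* of a circuit is the number of its nonzero components in $\mathcal J$. The weight of a cocircuit is the number of its nonzero components in $\mathcal I$. The *kink order* $\kappa(W)$ is the greatest weight of a mixed circuit or mixed cocircuit, or 1 if there is none.

The bounded edges of the primal and dual feasible sets of (1.3) run along mixed circuits and cocircuits. Thus $\kappa(W)$ bounds the number of costs, or of right-hand sides, that enter the equation of a kink of the piecewise linear function $Q$.

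**Theorem (1.5).** Consider programs (1.1) satisfying (1.2).

(a) There is an algorithm which solves every such program in time $L^{O(\kappa(W)^4)}$.

(b) If ETH holds, there is an absolute constant $\delta>0$ such that, for each rational matrix $W$, no algorithm solves all such programs with recourse matrix $W$ in time $O(L^{\delta\kappa(W)})$.

**Corollary (1.6).** Assume ETH, and let $\mathcal W$ be any family of rational matrices. The programs (1.1) satisfying (1.2) with $W\in\mathcal W$ can be solved in polynomial time if and only if $\kappa$ is bounded on $\mathcal W$.

No closure property is required of $\mathcal W$, since (b) applies to each matrix separately.

\* \* \* \* \*

The following forms show the scope of the criterion. To verify them, note that the $\mathcal J$-part of a circuit of weight $w$ spans the kernel of a $(w-1)\times w$ submatrix of $W$, and likewise for cocircuits and $W^T$.

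(i) *Simple recourse.* Eliminating the surplus variables leaves $W=I$ and a term linear in $t$. Here $\kappa=1$.

(ii) *The active approach*, with fixed resources $d_i$ and independent positive technology coefficients $r_{ij}$. The constraints may be written $y_j\le x_{ij}d_i/r_{ij}$, which moves the randomness into $T$. Here $\kappa\le2$.

(iii) *Low rank.* If $W$ is block diagonal with blocks of rank at most $r$, then $\kappa\le r+1$.

(iv) *Storage.* Assign a period and a sign to each row and each column. Let $W_{ij}$ be the product of the two signs if the period of $j$ is not later than that of $i$, and 0 otherwise. This describes purchases and sales at random prices, with random lower and upper limits on the stock in every period. The matrix can be a single block of any rank, and yet $\kappa\le2$.

(v) *One coupling row.* Append to the $n\times n$ identity a row of $-1$'s. Then $\kappa\le2$. Append a row of $+1$'s instead, and $\kappa=n+1$. So neither the pattern of nonzero entries nor the matroid of $W$ decides tractability.

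Dyer and Stougie [3] showed that two-stage programs with independent data are #P-hard. Their argument for uniform distributions was corrected and strengthened by Hanasusanto, Kuhn and Wiesemann [7], and Gopalan, Nisan and Roughgarden [5] proved related results for auctions. These papers exhibit particular hard families. Buchheim [1] determines the effect of fixing various dimensions when the data are affine in a uniform random vector, and Forcier, Gaubert and Leclère [4] obtain polynomial algorithms for random costs in fixed dimension. The positive result closest to ours is that of Jørgensen, Löffler and Phillips [9], who compute the exact distribution of the optimum of an LP-type problem of fixed dimension with independent discrete constraints. Their method essentially covers evaluation in case (iii). We know of no earlier criterion which applies to every recourse matrix.

Section II proves part (b) of the theorem, which is the easier half. Section III shows that each block of $W$ is either a directed series-parallel network or *thin*, meaning that all its circuits and cocircuits, mixed or not, have weight at most $3\kappa$. It also evaluates $E\{Q\}$ for blocks of the first kind. Section IV shows that a thin block, after a change of basis, falls into a sequence of layers of bounded rank, and evaluates $E\{Q\}$ by counting solutions of the optimality conditions layer by layer. Section V completes the proof of (a).

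## II. Stochastic Programs of Large Kink Order

We begin with some facts that are used in all later sections. Extend $t$ by zeros on $\mathcal J$ and $q$ by zeros on $\mathcal I$. Whenever $Q$ is finite,

$$Q(t,q)=\min\{q\cdot z\mid z\in Z,\ z\ge t\}=\max\{t\cdot\lambda\mid \lambda\in q+Z^\perp,\ \lambda\ge0\}.\tag{2.1}$$

Replacing $(W,t,q)$ by $(-W^T,-q,-t)$ changes the sign of $Q$ and interchanges circuits with cocircuits. We refer to this as *symmetry*.

The remaining notions apply to any subspace $Z\subset R^U$; see [13]. Every vector of $Z$ is a sum of circuits whose supports lie in its own. A *basis* is a set $B\subset U$ such that $Z$ is given by equations $z_B=Hz_{U\setminus B}$. The *fundamental circuit* of $f\notin B$ is the vector of $Z$ equal to 1 at $f$ and to 0 at the other nonbasic elements. The *fundamental cocircuit* of $e\in B$ is the vector of $Z^\perp$ equal to 1 at $e$ and to 0 on the rest of $B$. The *fundamental graph* joins $e\in B$ to $f\notin B$ when $H_{ef}\ne0$.

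The space $Z$ is *connected* if it is not a direct sum over a partition of $U$ into two nonempty sets. Equivalently, its fundamental graph for any one basis is connected. In general $Z$ is the direct sum of its connected *components*. For the space of a matrix $W$ these are the *blocks* of $W$, and $Q$ is the sum of the values of the blocks. We write $\mathbf 1_S$ for the indicator vector of a set $S$.

The first lemma says that every mixed cocircuit can be isolated as a kink.

**Lemma (2.2).** Given $W$, a rational mixed cocircuit $\zeta$ and an integer $\rho>0$, one can compute in polynomial time vectors $q$, $t^0$ and an affine function $\ell$ such that

$$Q(t^0+u,q)=\ell(u)+|\zeta\cdot u|\qquad\text{for all }u\in R^{\mathcal I}\text{ with }\|u\|_\infty\le\rho .$$

*Proof.* Let $\lambda^0$ have components $|\zeta_e|$, and let $\sigma$ be the indicator of the complement of the support of $\zeta$. There is a unique $q$ vanishing on $\mathcal I$ with $\lambda^0\in q+Z^\perp$, and a unique $t^1$ vanishing on $\mathcal J$ with $t^1+\sigma\in Z$. For dual feasible $\lambda$ we have $(t^1+\sigma)\cdot\lambda=(t^1+\sigma)\cdot q$. Hence

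$$(Mt^1+u)\cdot\lambda=M(t^1+\sigma)\cdot q-M\sigma\cdot\lambda+u\cdot\lambda .$$

Now $\sigma\cdot\lambda\ge0$, and by minimality of the support of $\zeta$ equality holds only for $\lambda=\lambda^0+s\zeta$. Since $\zeta$ is mixed, these points are feasible exactly for $-1\le s\le1$. Thus $\sigma$ is positive at every dual vertex off this segment and on every extreme direction of the dual feasible set. The vertices and extreme directions have polynomial length. So for a suitable $M$ of polynomial length, the maximum in (2.1) is attained on the segment whenever $\|u\|_\infty\le\rho$. The maximum of $u\cdot\lambda$ there is $u\cdot\lambda^0+|\zeta\cdot u|$. Take $t^0=Mt^1$. ||

That the expected absolute value of a sum conceals a counting problem is the idea behind the reductions in [5] and [7]. We use it in the following form.

*Proof of Theorem (1.5)(b).* ETH asserts that for some $\beta_0>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\beta_0\nu})$. By the sparsification lemma [8] and the usual reduction to subset sum, there is then a $\beta>0$ such that subset sum for $\nu$ integers of $O(\nu)$ digits cannot be decided in time $O(2^{\beta\nu})$. Put $\delta=\min(\beta,1)/2$ and $k=\kappa(W)$. Sublinear time is plainly impossible, so we may suppose $\delta k\ge1$.

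Suppose first that $W$ has a mixed cocircuit $\zeta$ of weight $k$, nonzero on rows $1,\dots,k$. Divide the integers of a subset sum instance into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $X_i$ be the sum of a uniformly random subset of the $i$-th group, and let $X=X_1+\dots+X_k$. For an integer $s$ put

$$u_1=(X_1-s)/\zeta_1,\qquad u_i=X_i/\zeta_i\quad(2\le i\le k),$$

and let the other components of $u$ vanish. Use the data of Lemma (2.2), with $p=t^0+u$, $T=0$, a trivial first stage and $\rho$ large enough. The optimal value then yields $F(s)=E|X-s|$. But

$$F(s+1)-2F(s)+F(s-1)=2P\{X=s\}.$$

So three programs count the subsets with sum $s$. For fixed $W$ they have length $2^{\nu/k}\nu^{O(1)}$ and are constructed within a time of the same form. An algorithm with running time $O(L^{\delta k})$ would decide subset sum in time $2^{\delta\nu}\nu^{O(k)}$, contrary to ETH.

If instead the weight $k$ is attained by a mixed circuit, symmetry gives the same construction with $p$ fixed and $q$ random. ||

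When $k\ge\nu$, each group has at most one member. Since counting subset sums is #P-hard, we have also shown:

**Proposition (2.3).** Suppose that a matrix of a family $\mathcal W$, together with a mixed circuit or cocircuit of weight at least $\nu$, can be produced in time polynomial in $\nu$. Then solving (1.1) under (1.2) for $W\in\mathcal W$ is #P-hard, even when no list has more than two atoms.

## III. Stochastic Programs with Series-Parallel Recourse

In this section and the next, $W$ is a single block and $x$ is fixed. The $t_i$ and $q_j$ are then independent scalars, and we suppose $Q$ finite in every scenario. Running times omit a factor which is a fixed polynomial in the length of the values of $t$ and $q$.

Distinct elements $e,f$ form a *series pair* if, for some $a>0$, $z_f=az_e$ for all $z\in Z$. They form a *parallel pair* if they form a series pair for $Z^\perp$, that is, if $\mathbf 1_f-a\mathbf 1_e\in Z$ for some $a>0$. The sign of $a$ is part of both definitions.

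To *reduce* a series pair is to replace $Z$ by its projection on $U\setminus f$. To reduce a parallel pair is to replace $Z$ by its section $z_f=0$ and discard $f$. The two operations are interchanged by passage to $Z^\perp$, and both preserve connectedness.

**Theorem (3.1).** Let $W$ be a single block with $\kappa(W)\le k$. Reduce pairs in any order for as long as possible. Then either one element is left, or every circuit and every cocircuit of $W$ has weight at most $3k$.

In the first case we call $W$ *series-parallel*. We dispose of this case now and prove the theorem afterwards. Computing distributions by series and parallel reduction goes back at least to Martin [11].

**Proposition (3.2).** If $W$ is series-parallel and $\kappa(W)\le k$, then $E\{Q\}$ can be computed from the sequence of reductions in time $L^{O(k)}$.

*Proof.* Each reduction turns the minimization in (2.1) into another of the same kind. For a series pair the new data of $e$ are

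$$t'_e=\max(t_e,\ t_f/a),\qquad q'_e=q_e+aq_f .\tag{3.3}$$

For a parallel pair the new variable is $z_e+az_f$, and any excess over the lower bounds goes to the cheaper element. Hence

$$t'_e=t_e+at_f,\qquad q'_e=\min(q_e,\ q_f/a),\tag{3.4}$$

and the term $q_et_e+q_ft_f-q'_et'_e$ is added to the objective. When one element $e$ is left, the remaining value is $q_et_e$ if $Z=R$ and 0 if $Z=\{0\}$.

Thus $Q$ is a sum of at most $3|U|$ terms $\pm q_et_e$. In each term the first factor depends only on the original costs and the second only on the original right-hand sides. By independence it suffices to find the expectation of each factor, and by symmetry we need treat only the $t_e$.

Each $t_e$ is given by a formula made of positive multiples, sums and maxima, in which no original element occurs twice. Choosing one argument in every maximum turns the formula into a linear form. The coefficient of an element, if it occurs in the form, does not depend on the choices.

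Consider the maximum created by a series pair $e,f$. At that moment $\mathbf 1_f-a\mathbf 1_e$ is a mixed cocircuit. Undo the earlier reductions one at a time. When a parallel reduction is undone, a cocircuit through the merged element extends through both members of the pair. When a series reduction is undone, it may be passed through whichever member we please. Signs are preserved in both cases. So, whatever choices are made within the two arguments of our maximum, the elements occurring in the two resulting linear forms make up the support of a mixed cocircuit of $W$. At most $k$ of them belong to $\mathcal I$.

It follows that a maximum, and each of its subformulas, takes at most $(L+1)^k$ values. Their distributions can be tabulated from the inside out, because the two arguments of each operation are independent. Outside the maxima, linearity of expectation is enough. ||

For the proof of Theorem (3.1) we allow arbitrary nonnegative weights $w(e)$, the weight of a vector being the total weight of its support. The next lemma is a relative of Duffin's theorem [2] that a network in which the directions of the currents do not depend on the resistances is series-parallel. Its proof uses Tutte's notion of the bridges of a circuit [14].

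**Lemma (3.5).** Let $Z\subset R^U$ be connected, with $|U|\ge2$. Suppose that every mixed circuit has weight at most $k$ and that some circuit has weight greater than $3k$. Then $Z$ has a series or parallel pair. If $|U|\ge3$ and $e_0$ is an element with $w(e_0)>3k$, the pair can be chosen to avoid $e_0$.

*Proof.* We use induction on $|U|$. Take a circuit of weight greater than $3k$, passing through $e_0$ if $e_0$ is given, and let $C$ be its support. It is not mixed, so after a positive scaling of the coordinates we may take it to be $\mathbf 1_C$. If $C=U$, any two elements form a series pair and we are done.

Otherwise let $Z'$ be the projection of $Z$ on $U\setminus C$. The kernel of this projection is spanned by $\mathbf 1_C$. For $v\in Z'$, let $\theta(v)$ be the restriction to $C$ of a preimage of $v$, taken modulo $\mathbf 1_C$. This defines a linear map $\theta$. We call the components $Y$ of $Z'$ *bridges*, and write $Z'_Y$ for the vectors of $Z'$ supported in $Y$.

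*Step 1. A circuit $v$ of $Z'$ with $\theta(v)\ne0$ is not mixed. If $v\ge0$, it has a preimage $v-a\mathbf 1_S$ with $a>0$, $\emptyset\ne S\subset C$ and $w(S)\le k$.*

Let $z$ be a preimage, and let $a_1<\dots<a_r$ be its distinct values on $C$. Then $r\ge2$. Each $z^l=z-a_l\mathbf 1_C$ is a circuit of $Z$. For a vector of $Z$ supported within its support is a combination of $z^l$ and $\mathbf 1_C$, and must vanish at some element of $C$ where $z^l$ does.

The supports of any two of the $z^l$ cover $C$. As $w(C)>2k$, at most one of them is mixed. Now $z^l$ is mixed for $1<l<r$. Also $z^1$ is mixed if $v$ has a negative component, and $z^r$ is mixed if $v$ has a positive one. Hence $r=2$ and $v$ is not mixed. If $v\ge0$, the mixed circuit $z^2$ is the required preimage.

*Step 2. For each bridge $Y$, the restriction of $\theta$ to $Z'_Y$ has rank one.*

If the rank were zero, $Z'_Y$ would lie in $Z$, and $Z$ would be a direct sum over $Y$ and its complement.

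Suppose the rank is at least two. Fix a basis for $Z'_Y$, with fundamental circuits $v^f$. Among pairs of nonbasic elements $f,g$ with $\theta(v^f)$ and $\theta(v^g)$ linearly independent, take a pair at least distance in the fundamental graph. Let

$$f=f_0,\ e_1,\ f_1,\ \dots,\ e_r,\ f_r=g$$

be a shortest path. For $0<l<r$ we have $\theta(v^{f_l})=0$, since a nonzero vector is independent of at least one of two independent vectors.

The path has no chords. So there is a unique combination $u=\sum_l\alpha_lv^{f_l}$ with $\alpha_0=1$ which vanishes at $e_1,\dots,e_r$, and all its coefficients are nonzero. By this uniqueness $u$ is a circuit. For the same reason so is $u'=u-\alpha_rv^g$, which vanishes at $e_1,\dots,e_{r-1}$.

The three circuits $u$, $u'$ and $\alpha_rv^g$ have nonzero images under $\theta$, so none is mixed. The first two equal 1 at $f$ and are therefore nonnegative. The third agrees with $u$ at $g$ and is nonnegative too. But $u=u'+\alpha_rv^g$ vanishes at $e_r$, where $v^g$ does not. This is a contradiction.

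By Steps 1 and 2, each bridge has a nonempty set $S_Y\subset C$ with $w(S_Y)\le k$, and a nonzero linear functional $\varphi_Y$, such that

$$v-\varphi_Y(v)\mathbf 1_{S_Y}\in Z\qquad\text{for all }v\in Z'_Y.\tag{3.6}$$

The vectors (3.6) and $\mathbf 1_C$ span $Z$. For a circuit in $Y$, the set $S$ of Step 1 must be $S_Y$ or $C\setminus S_Y$, and the latter is too heavy. Hence $\varphi_Y(v)>0$ for every nonnegative circuit $v$ in $Y$ with $\varphi_Y(v)\neq0$.

*Step 3. Any two of the sets $S_Y$ are nested or disjoint.*

Suppose $S=S_Y$ and $S'=S_{Y'}$ are neither. Choose nonnegative circuits $v$ in $Y$ and $v'$ in $Y'$ with $\varphi_Y(v)=\varphi_{Y'}(v')=1$, and put

$$z=\mathbf 1_C+(v-\mathbf 1_S)+(v'-\mathbf 1_{S'}).$$

A vector of $Z$ supported within the support of $z$ is a combination of these three summands. It vanishes on $S\setminus S'$ and on $S'\setminus S$, so the three coefficients are equal. Thus $z$ is a circuit. It equals $-1$ on $S\cap S'$ and $+1$ on $C\setminus(S\cup S')$, a set of weight greater than $k$. This contradicts the hypothesis.

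*Step 4.* Choose $Y$ with $S_Y$ minimal under inclusion. Then $e_0$, if given, lies in $C\setminus S_Y$. By Step 3 and (3.6), every vector of $Z$ is constant on $S_Y$. If $|S_Y|\ge2$, we have a series pair in $S_Y$. If $S_Y=\{f\}$ and $Y=\{g\}$, then $f,g$ is a parallel pair by (3.6).

There remains the case $S_Y=\{f\}$, $|Y|\ge2$. Consider

$$N=\{v+\varphi_Y(v)\mathbf 1_f\mid v\in Z'_Y\}\subset R^{Y\cup f}.$$

This space is connected, since $Z'_Y$ is connected and $\varphi_Y\ne0$. Let $v+\varphi_Y(v)\mathbf 1_f$ be a circuit of $N$ through $f$. Some circuit of $Z'_Y$ supported within the support of $v$ has $\varphi_Y\ne0$, and by minimality $v$ is a multiple of it. By Step 1 and the sign of $\varphi_Y$, therefore, no circuit of $N$ through $f$ is mixed.

Give $f$ the weight $3k+1$ and the elements of $Y$ the weight 0. Then $N$ satisfies the hypotheses, and $3\le|Y\cup f|<|U|$. By induction it has a series or parallel pair inside $Y$. Such a pair is one for $Z$ as well, because $N$ and $Z$ have the same projection on $Y$, and every vector of $N$ vanishing at $f$ belongs to $Z$. ||

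*Proof of Theorem (3.1).* By symmetry we may suppose that some circuit has weight greater than $3k$. Then Lemma (3.5) applies with $w=\mathbf 1_{\mathcal J}$. It suffices to see that its hypotheses survive any reduction.

For a series pair give the merged element the sum of the two weights. Circuits before and after the reduction then correspond one to one, with the same weights, and mixed ones to mixed ones.

For a parallel pair give it the larger weight. Each new circuit comes from an old one with the same signs and weight, passing through the heavier member if through either. The pair itself supports a mixed circuit, so a circuit of weight greater than $3k$ meets the pair at most once and yields a new circuit at least as heavy.

The process can therefore stop only when one element is left. ||

## IV. Stochastic Programs with Thin Recourse

We now suppose that the block $W$ is nonzero and that all its circuits and cocircuits have weight at most $K$, where $K\ge2$.

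Choose a nonsingular submatrix $W_{RS}$ of largest order, with $R\subset\mathcal I$ and $S\subset\mathcal J$. Then $B=S\cup(\mathcal I\setminus R)$ is a basis. Let $H$ be its matrix and $\Gamma$ its fundamental graph, which is connected and bipartite. Call the elements of $R\cup S$ *inner* and the others *outer*. We need three observations.

(A) No two outer elements are adjacent. For every row of $W$ is a combination of the rows in $R$, so $z_{\mathcal I\setminus R}$ depends on $z_R$ only. It follows that an outer row of $W$ is a combination of the rows adjacent to it in $\Gamma$, and an outer column is a combination of the columns adjacent to it.

(B) Every element has at most $K$ inner neighbors. For these neighbors count toward the weight of its fundamental circuit or cocircuit.

(C) The inner elements have a perfect matching in $\Gamma$, because $H_{SR}=W_{RS}^{-1}$ is nonsingular. We fix one such matching. Each of its edges joins an element of $\mathcal I$ to an element of $\mathcal J$.

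Choose a vertex of $\Gamma$, and let the *layer* $U_d$ consist of the vertices at distance $d$ from it. Every edge joins two consecutive layers.

**Theorem (4.1).** No layer contains more than $2K^3$ inner elements.

Call the data *nondegenerate* if, in every scenario, $\zeta\cdot t\ne0$ for every cocircuit $\zeta$ and $q\cdot v\ne0$ for every circuit $v$.

**Theorem (4.2).** If all circuits and cocircuits of the block $W$ have weight at most $K$, the data are nondegenerate, and $Q$ is finite in every scenario, then $E\{Q\}$ can be computed in time $L^{O(K^4)}$.

The proof of Theorem (4.1) concerns only the matroid $M$ whose circuits are the supports of the circuits of $Z$. An induced subgraph of $\Gamma$ is a fundamental graph of a minor of $M$, obtained by contracting the omitted basic elements and deleting the omitted nonbasic ones. Every circuit or cocircuit of a minor is contained in one of $M$ [13]. We also use two published theorems.

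- Tutte [15]: if $e$ is an element of a connected matroid, then either the deletion or the contraction of $e$ is connected.
- Lemos and Oxley [10]: a connected matroid with at least two elements, whose largest circuit and largest cocircuit have $\gamma$ and $\gamma^*$ elements, has at most $\gamma\gamma^*/2$ elements.

*Proof of Theorem (4.1).* Let $r_d$ be the number of matching edges between $U_d$ and $U_{d+1}$. It is enough to show $r_d\le K^3$. Since $r_0\le1$, take $d\ge1$.

Say that two of these edges conflict if an end of one is adjacent to an end of the other. By (B) each conflicts with at most $2K-2$ others. So we can choose $r\ge r_d/(2K-1)$ of them without conflict, say $g_lh_l$ with $g_l\in U_d$ and $h_l\in U_{d+1}$. We claim $r\le K^2/2$, and may assume $r\ge2$.

The layers $U_0,\dots,U_{d-1}$ and the chosen edges induce a connected subgraph in which $h_l$ has the single neighbor $g_l$. Let $M_1$ be the corresponding minor. Each set $\{g_l,h_l\}$ is a circuit or a cocircuit of $M_1$. Removing all the $h_l$ from the graph gives a connected minor $M_2$. By repeated use of Tutte's theorem, $M_2$ has a connected minor $M_3$ on $\{g_1,\dots,g_r\}$.

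Take a circuit of $M_3$ with $\gamma$ elements and extend it to a circuit of $M_2$. Restore the $h_l$ one at a time. If $\{g_l,h_l\}$ is a cocircuit, a circuit through $g_l$ acquires $h_l$ too. If $\{g_l,h_l\}$ is a circuit, we may keep $g_l$ or exchange it for $h_l$. In either case we can arrange that the circuit contains the member of the pair lying in $\mathcal J$. We obtain a circuit of $M_1$, and then one of $M$, with at least $\gamma$ elements in $\mathcal J$. Hence $\gamma\le K$.

The dual argument, using the members lying in $\mathcal I$, shows that the cocircuits of $M_3$ have at most $K$ elements. The theorem of Lemos and Oxley now gives $r\le K^2/2$, and so $r_d\le K^3$. ||

When the dimension is fixed one can enumerate the candidates for the optimal basis and multiply the probabilities that the other constraints are satisfied [9]. Here there may be exponentially many bases. However, each single coordinate of the optimal solution has only polynomially many possible values, and Theorem (4.1) lets us handle a bounded number of coordinates at a time.

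*Proof of Theorem (4.2).* Write $\mu=\lambda-q$. The optimality conditions for (2.1) consist of the conditions

$$z_e\ge t_e,\qquad q_e+\mu_e\ge0,\qquad (z_e-t_e)(q_e+\mu_e)=0\qquad(e\in U),\tag{4.3}$$

together with $z\in Z$ and $\mu\in Z^\perp$. In terms of the fixed basis $B$, the latter amount to one equation for each element:

$$z_e=\sum_{f\notin B}H_{ef}z_f\quad(e\in B),\qquad \mu_f=-\sum_{e\in B}H_{ef}\mu_e\quad(f\notin B).\tag{4.4}$$

Fix a scenario and an optimal basis $B^*$ for it. If $e\in B^*$ has fundamental cocircuit $\zeta$ with respect to $B^*$, then

$$z_e=t_e-\zeta\cdot t,\qquad \mu_e=-q_e.\tag{4.5}$$

If $e\notin B^*$ has fundamental circuit $v$, then

$$z_e=t_e,\qquad \mu_e=q\cdot v-q_e.\tag{4.6}$$

By nondegeneracy $z_e>t_e$ on $B^*$ and $\lambda_e>0$ off $B^*$. Hence (4.3) and (4.4) have exactly one solution in each scenario.

A circuit or cocircuit is determined up to a scalar by a submatrix of $W$ with at most $K$ rows and columns. So all of them can be listed in time $L^{O(K)}$. Each of the products $\zeta\cdot t$ and $q\cdot v$ involves at most $K$ random variables. From (4.5) and (4.6) we can therefore prepare, for each $e$, a list of $L^{O(K)}$ pairs which contains $(z_e,\mu_e)$ in every scenario.

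An outer row $i$ enters the equations of its neighbors only through $\mu_i$, and an outer column $j$ only through $z_j$. Call the element *active* if this quantity is nonzero. Active columns belong to $B^*$ and active rows lie outside it. The rows outside $B^*$ and the columns in it form a nonsingular submatrix of $W$. So the active columns of $W$ are linearly independent, and so are the active rows. By (A), those in $U_d$ are spanned by the inner columns or rows of $U_{d-1}\cup U_{d+1}$. By Theorem (4.1), a layer has at most $4K^3$ active elements.

Define a *state* $s_d$ of the layer $U_d$ to consist of

- a set of at most $4K^3$ outer elements of $U_d$, declared active;
- for each declared element and each inner element $e$ of $U_d$, an atom of its random variable and a pair $(z_e,\mu_e)$ from its list.

We call these elements *recorded*. We require that their records satisfy (4.3) and that the declared elements are indeed active. A layer has $L^{O(K^4)}$ states, and each scenario determines exactly one sequence of states.

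Conversely, fix a sequence $s=(s_d)$. Put $\mu_i=0$ for the unrecorded rows and $z_j=0$ for the unrecorded columns. For any element of $U_d$, the right side of its equation (4.4) is then determined by $s_{d-1}$ and $s_{d+1}$. Use it to define $z_i$ for an unrecorded row and $\mu_j$ for an unrecorded column. A scenario gives rise to $s$ if and only if

1. the equations (4.4) of the recorded elements hold;
2. the recorded atoms occur;
3. $t_i\le z_i$ for each unrecorded row, and $q_j\ge-\mu_j$ for each unrecorded column.

Necessity is clear. If the three conditions hold, then $(z,\mu)$ solves (4.3) and (4.4), and is therefore the unique solution for that scenario.

Condition 1 does not involve the scenario, and each random variable occurs in exactly one of the requirements in 2 and 3. By independence, the probability of $s$ is a product over the layers of explicitly known factors $F_d(s_{d-1},s_d,s_{d+1})$, where empty layers are placed at both ends. Let $G_d(s_d)$ be the sum of $q_jz_j$ over the recorded columns in $U_d$. Then

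$$E\{Q\}=\sum_s\Big(\prod_dF_d(s_{d-1},s_d,s_{d+1})\Big)\Big(\sum_dG_d(s_d)\Big).\tag{4.7}$$

This is computed by a forward recursion on $d$. For each pair of consecutive states we keep two numbers: the sum of the partial products, and the same sum weighted by the accumulated cost. The recursion takes $L^{O(K^4)}$ arithmetic operations. The product of the denominators of all the probabilities, atoms and listed values is a common denominator for the partial sums, so their lengths stay within the stated bound. ||

## V. The Equivalent Deterministic Program

It remains to find the kink order, to remove the assumption of nondegeneracy, and to minimize over $x$.

**Proposition (5.1).** Given $W$ and an integer $k\ge1$, one can decide in time $L^{O(k)}$ whether $\kappa(W)\le k$.

*Proof.* Treat each block separately, and reduce pairs for as long as possible.

Suppose one element is left. A mixed cocircuit remains a mixed cocircuit under each reduction until its support is the series pair being reduced, and a single element carries none. So all mixed cocircuits arise as in the proof of Proposition (3.2). To find their greatest weight, run the recursion for $t$ in (3.3) and (3.4), with $a=1$, on the vector $\mathbf 1_{\mathcal I}$, and take the largest $t_e+t_f$ over the series reductions. Circuits are treated by symmetry.

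If more than one element is left, list all circuits and cocircuits of weight at most $6k$. If one has weight greater than $3k$, then $\kappa(W)>k$ by Theorem (3.1). Otherwise we claim that the list is complete, so that $\kappa(W)$ can be read from it.

Indeed, the $\mathcal J$-part of a circuit of weight $w\ge2$ spans the kernel of a $(w-1)\times w$ submatrix. Drop one row. The kernel becomes a plane, which is spanned by two vectors having a zero component each. Both define circuits, and their supports together cover the $w$ columns. So there is a circuit with weight between $w/2$ and $w-1$. Starting above $6k$ and repeating, we reach a weight in $(3k,6k]$. The same holds for cocircuits. ||

*Proof of Theorem (1.5)(a).* Find $k=\kappa(W)$ by Proposition (5.1). Let $\tau=\tau(x)$ be the vector of the values $\tau_{i\alpha}$ of $p_i-T_ix$, one for each atom $\alpha$ of each row. It is affine in $x$. Let $\omega$ be the vector of all cost atoms $\omega_{j\alpha}$. Keeping the probabilities fixed, regard $E\{Q\}$ as a function $\Phi(\tau,\omega)$.

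The largest right-hand sides occur together with positive probability, and so do the smallest costs. Hence (1.3) is feasible in every scenario exactly when $\tau$ lies in

$$\mathcal T=\{\tau\mid \exists\,y\ge0:\ (Wy)_i\ge\tau_{i\alpha}\text{ for all }i,\alpha\},$$

and its dual is feasible in every scenario exactly when $\omega$ lies in

$$\Omega=\{\omega\mid \exists\,\pi\ge0:\ (W^T\pi)_j\le\omega_{j\alpha}\text{ for all }j,\alpha\}.$$

If $\omega\notin\Omega$, then (1.1) is infeasible or unbounded, and a linear program tells which. Suppose then that $\omega\in\Omega$. The function $\Phi(\cdot,\omega)$ is finite and convex on $\mathcal T$.

The hyperplanes $\zeta\cdot t=0$, for all cocircuits and scenarios, divide the space of $\tau$ into open cells. The hyperplanes $q\cdot v=0$ do the same for $\omega$. On a product of two cells which meets $\mathcal T\times\Omega$, each scenario has a constant optimal basis, by (4.5) and (4.6). So $\Phi$ is bilinear on that product and on its closure.

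Given a rational $\tau\in\mathcal T$, pass to

$$\tau-(\epsilon,\epsilon^2,\dots),\qquad \omega+(\epsilon,\epsilon^2,\dots).$$

This point is still in $\mathcal T\times\Omega$. All the hyperplanes have integer normals of polynomial length. So for a suitable $\epsilon>0$ of polynomial length, the point lies in a product of open cells whose closure contains $(\tau,\omega)$, and so does a ball about it whose radius has polynomial length. In this ball the data are nondegenerate.

By Theorem (3.1), each block can be evaluated there either by Proposition (3.2) or by Theorem (4.2) with $K=3k$. Polynomially many evaluations determine the bilinear form. Substituting the original $\omega$, we get a vector $g$ such that, by convexity,

$$\Phi(\tau,\omega)=g\cdot\tau,\qquad \Phi(\tau',\omega)\ge g\cdot\tau'\quad\text{for all }\tau'\in\mathcal T.$$

The time required is $L^{O(k^4)}$ times a fixed polynomial in the length of $\tau$.

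The vector $g$ is the gradient of $\Phi(\cdot,\omega)$ on an open cell in $\mathcal T$. Every such cell contains a rational point of length polynomial in $L$, so every such gradient has length $L^{O(k^4)}$. Now (1.1) is the minimization of $cx+\eta$ over

$$\{(x,\eta)\mid Ax=b,\ x\ge0,\ \tau(x)\in\mathcal T,\ \eta\ge g\cdot\tau(x)\text{ for all these }g\}.$$

This polyhedron is defined by inequalities of length $L^{O(k^4)}$. We can separate over it by using linear programming for $\mathcal T$ and the preceding computation for $\eta$. By Theorem 6.4.9 of [6], a linear function can be optimized exactly over a rational polyhedron given by a separation oracle, in oracle time polynomial in the dimension and the lengths of the objective and of the individual defining inequalities. The total time is $L^{O(k^4)}$. ||

We close with the limits of the classification. Corollary (1.6) concerns algorithms which must accept both random costs and random right-hand sides. If $q$ is required to be fixed, bounded kink order is still sufficient but is no longer necessary. For example, the constraints $y_0+y_i\le-t_i$, $1\le i\le m$, have $\kappa=m+1$. Yet for fixed $q$ their value is a linear function of $t$ plus a multiple of $\max_it_i$, whose expectation is easily found.

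We have made no claim about continuous distributions, about dependence between rows or costs, or about second-stage equations which have no slack variables. Finally, the lower bounds concern exact solution, and do not exclude approximation by sampling [12].

## References

[1] C. Buchheim, "On the Complexity of Two-stage Stochastic Linear Optimization with Small Second Stage", arXiv:2605.25028 (2026).

[2] R. J. Duffin, "Topology of Series-parallel Networks", J. Math. Anal. Appl., 10 (1965), pp. 303-318.

[3] M. Dyer and L. Stougie, "Computational Complexity of Stochastic Programming Problems", Math. Programming, 106 (2006), pp. 423-432.

[4] M. Forcier, S. Gaubert and V. Leclère, "Exact Quantization of Multistage Stochastic Linear Problems", SIAM J. Optim., 34 (2024), pp. 533-562.

[5] P. Gopalan, N. Nisan and T. Roughgarden, "Public Projects, Boolean Functions, and the Borders of Border's Theorem", arXiv:1504.07687 (2015).

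[6] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, (1988).

[7] G. A. Hanasusanto, D. Kuhn and W. Wiesemann, "A Comment on 'Computational Complexity of Stochastic Programming Problems'", Math. Programming, 159 (2016), pp. 557-569.

[8] R. Impagliazzo, R. Paturi and F. Zane, "Which Problems Have Strongly Exponential Complexity?", J. Comput. System Sci., 63 (2001), pp. 512-530.

[9] A. Jørgensen, M. Löffler and J. M. Phillips, "Geometric Computations on Indecisive and Uncertain Points", arXiv:1205.0273 (2012).

[10] M. Lemos and J. Oxley, "A Sharp Bound on the Size of a Connected Matroid", Trans. Amer. Math. Soc., 353 (2001), pp. 4039-4056.

[11] J. J. Martin, "Distribution of the Time through a Directed, Acyclic Network", Operations Res., 13 (1965), pp. 46-66.

[12] A. Nemirovski and A. Shapiro, "On Complexity of Stochastic Programming Problems", in Continuous Optimization, Springer, New York, (2005), pp. 111-146.

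[13] J. Oxley, Matroid Theory, second edition, Oxford University Press, Oxford, (2011).

[14] W. T. Tutte, "Lectures on Matroids", J. Res. Nat. Bur. Standards, 69B (1965), pp. 1-47.

[15] W. T. Tutte, "Connectivity in Matroids", Canad. J. Math., 18 (1966), pp. 1301-1324.

[16] D. W. Walkup and R. J. B. Wets, "Stochastic Programs with Recourse: Special Forms", in H. W. Kuhn, ed., Proceedings of the Princeton Symposium on Mathematical Programming, Princeton University Press, Princeton, New Jersey, (1970).
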